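\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\convW}{\xrightarrow{\;w\;}}
\newcommand{\convP}{\xrightarrow{\;p\;}}

\title{Weak Limits for Empirical Entropic Optimal Transport:\\ Expansions of Every Order and Exact Donsker Criteria}
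\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez-Sanz and Hundrieser proved asymptotic normality of the empirical entropic optimal transport cost, and of single expectations and conditional expectations under the empirical plan, for every bounded measurable cost. We strengthen their theorem with no further assumption on the cost or on the measures. The three statistics admit von Mises expansions of every order, with non-asymptotic bounds on all moments of the remainder. When the Gaussian limit degenerates, either the estimator is exact or a non-constant quadratic form in Gaussian variables appears at the next order. We also find necessary and sufficient conditions for the empirical plan, and for its conditional expectations, to converge as processes over a bounded class of test functions. Consequences include the null distribution of the Sinkhorn divergence for non-smooth costs, uniform confidence bands, and functional limits over classes that are not Donsker.
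\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega$ be a Polish space and let $c\colon\Omega\times\Omega\to\R$ be bounded and Borel measurable. The entropic optimal transport cost between $P,Q\in\cP(\Omega)$ is
\[
S(P,Q)=\min_{\pi\in\Pi(P,Q)}\int c\,d\pi+\mathrm{KL}(\pi\mid P\otimes Q),
\]
where $\Pi(P,Q)$ is the set of couplings. Other values of the regularization parameter are obtained by rescaling $c$. The minimizer $\pi=\pi_{P,Q}$ is the entropic plan. Its density $\xi=\xi_{P,Q}$ with respect to $P\otimes Q$ has a canonical version on all of $\Omega\times\Omega$ (Proposition~\ref{prop:structure}).

Since the work of \citet{Cuturi}, these objects have been computed routinely from data. One observes independent i.i.d.\ samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ and replaces the marginals by the empirical measures $P_n,Q_m$. The effective sample size is
\[
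N=\frac{nm}{n+m}.
\]
For a measurable $\eta\colon\Omega\times\Omega\to[-1,1]$ and $x\in\Omega$, consider the three functionals
\begin{equation}\label{eq:three}
S(P,Q),\qquad \pi_{P,Q}(\eta)=\int\eta\,d\pi_{P,Q},\qquad
\pi_{P,Q}(\eta\mid x)=\int\eta(x,y)\xi_{P,Q}(x,y)\,dQ(y).
\end{equation}
The main theorem of \citet[Theorem~1.1]{GH} states that, for each such functional $T$, the error $\sqrt N\,(T(P_n,Q_m)-T(P,Q))$ has a centered normal limit. It requires no regularity of $c$.

That theorem leaves three questions open. It gives no rate for the error of the linear approximation. It gives neither the rate nor the limit when the variance is zero, as happens for the Sinkhorn divergence under the null hypothesis. Finally, it treats finitely many $\eta$ and $x$ at a time, whereas confidence bands and distances between plans involve infinitely many. We answer these questions in the same generality. Define the von Mises terms
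\begin{equation}\label{eq:Tk}
T^{(k)}_{n,m}=\frac1{k!}\frac{d^k}{dt^k}\Big|_{t=0+}T\big(P+t(P_n-P),\,Q+t(Q_m-Q)\big)
\end{equation}
and the functions
\begin{gather*}
\eta_1(x)=\int\eta(x,y)\xi(x,y)\,dQ(y),\qquad \eta_2(y)=\int\eta(x,y)\xi(x,y)\,dP(x),\\
\varphi_{\eta,x}(y)=\xi(x,y)\big(\eta(x,y)-\eta_1(x)\big).
\end{gather*}

\begin{Theorem}\label{thm:main}
Let $c$ be bounded and measurable, let $P,Q\in\cP(\Omega)$, and let $T$ be one of the functionals in \eqref{eq:three}. In Assertions 2--4, let $n,m\to\infty$ with $m/(n+m)\to\lambda\in(0,1)$.
\begin{enumerate}
\item There is a constant $K$, depending only on $\|c\|_\infty$, such that for all integers $n,m,r\ge1$ and all $p\ge1$,
\[
\bigg(\E\Big|T(P_n,Q_m)-\sum_{k=0}^{r-1}T^{(k)}_{n,m}\Big|^p\bigg)^{1/p}\le\Big(\frac{Krp}{N}\Big)^{r/2}.
\]
\item The error $\Delta_{n,m}=T(P_n,Q_m)-T(P,Q)$ has exactly one of the following properties:
\begin{enumerate}
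\item $\sqrt N\Delta_{n,m}$ has a centered normal limit with positive variance;
\item $N\Delta_{n,m}$ has a non-constant weak limit, given by \eqref{eq:costlimit} or \eqref{eq:planlimit};
\item $\Delta_{n,m}=0$ almost surely for all $n,m$.
\end{enumerate}
\item Let $\cF$ be a countable class of measurable functions $\Omega\times\Omega\to[-1,1]$. Then $\sqrt N(\pi_{P_n,Q_m}-\pi)$ converges weakly in $\ell^\infty(\cF)$ to a tight limit if and only if $\{\eta_1:\eta\in\cF\}$ is $P$-Donsker, $\{\eta_2:\eta\in\cF\}$ is $Q$-Donsker, and
\begin{equation}\label{eq:degenerate}
\sqrt N\,\sup_{\eta\in\cF}\Big|\iint\eta\,\xi\,d(P_n-P)\,d(Q_m-Q)\Big|\convP0 .
\end{equation}
\item Let $\cT$ be a countable set of pairs $(\eta,x)$ with $|\eta|\le1$. Then $\sqrt N\big(\pi_{P_n,Q_m}(\eta\mid x)-\pi(\eta\mid x)\big)$ converges weakly in $\ell^\infty(\cT)$ to a tight limit if and only if $\{\varphi_{\eta,x}:(\eta,x)\in\cT\}$ is $Q$-Donsker and
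\begin{equation}\label{eq:weightedGC}
\sup_{(\eta,x)\in\cT}\|\varphi_{\eta,x}\|_{L^2(Q)}\,\Big|\int\xi(x,\cdot)\,d(Q_m-Q)\Big|\convP0 .
\end{equation}
\end{enumerate}
\end{Theorem}

The case $r=2$ of Assertion 1 already contains the theorem of \citet{GH}. It replaces their remainder $o_p(N^{-1/2})$ by one of order $N^{-1}$ with exponential tails, uniformly in $P$, $Q$, $\eta$, $x$ and the ratio $n/m$. Assertions 3 and 4 describe exactly how far their second and third limits can be made uniform. The limit processes are Gaussian, and the conditions involve only the population plan. We keep the cost bounded throughout and make no claim about unbounded costs.

The proof rests on two facts. First, the functionals extend holomorphically to a total variation ball of fixed radius around \emph{every} pair of marginals. Empirical measures need not be close to $(P,Q)$ in total variation, but independence cancels enough terms for the Taylor remainder to behave as if the distance were $N^{-1/2}$. Second, this argument does not need identically distributed observations. It therefore applies conditionally on the data to a random half of the sample. This gives a \emph{lower} bound on the supremum of the nonlinear process (Lemma~\ref{lem:reverse}), from which the necessity statements follow.

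\subsection{Summary of applications}

In Section~\ref{sec:applications} we find the limit of the Sinkhorn divergence under $P=Q$ for every bounded symmetric cost, a problem left for future work in \citet[Section~4.3]{GH}. We show that the empirical plan converges over every bounded $P\otimes Q$-Donsker class, which covers entire colocalization curves. It also converges over larger classes: for H\"older balls on $[0,1]^d\times[0,1]^d$ the smoothness threshold is $d/2$, while the Donsker threshold is $d$. Finally, we obtain uniform limits for entropic maps and a resampling scheme that is consistent whenever the functional limit exists.

\subsection{Related works}

Limit laws on finite and countable spaces are due to \citet{BCP}, \citet{KTM} and \citet{HKM}. For the quadratic cost on $\R^d$, the central limit theorem for $S$ was developed by \citet{MNW} and \citet{dBGLN}. For smooth costs on compact sets, \citet{GLN} and \citet{GKRS} treat potentials and plans, and also the null limit of the Sinkhorn divergence. These two papers work in H\"older spaces whose balls are Donsker. The Hessian of the Sinkhorn divergence is studied by \citet{LLMST}. For a different estimator, built from random permutations, \citet{HLP} obtain both Gaussian and second-order chaos limits. Parametric rates for merely bounded costs were discovered by \citet{RS}, on whose estimates \citet{GH} build.

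The work closest to Assertion 3 is \citet{AMR}. Their Theorem~3 states a functional limit for the plan when $\Omega$ is locally compact, $c$ is bounded and continuous, some H\"older ball is Donsker, and the two classes $\{\eta_1\}$, $\{\eta_2\}$ are Donsker. They apply it to colocalization curves and to the bootstrap. We dispense with the assumptions of local compactness, continuity and a Donsker H\"older ball, and we prove necessity. Condition \eqref{eq:degenerate} is not among their hypotheses. It holds for colocalization curves, but Example~\ref{ex:third} shows that it cannot be omitted for general classes.

Several tools are borrowed. Local inversion of the Schr\"odinger system in $L^\infty$ goes back to \citet{CL}. \citet{CST} expand the \emph{expectation} of a smooth functional of an empirical measure to any order by means of functional derivatives. Treating the weights of the observations as variables, and using that a first derivative vanishes at weight zero, is a device of \citet{Goetze}; see also \citet{GNU}. We apply this cancellation to powers of the Taylor remainder and track the dependence on the order. The reduction of a $U$-process to its Hoeffding projections is as in \citet{AG}.

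\subsection{Notation}

We write $\mu=(P,Q)$, $\mu_{n,m}=(P_n,Q_m)$, $\pi_{n,m}=\pi_{P_n,Q_m}$ and $\xi_{n,m}=\xi_{P_n,Q_m}$. Further, $Pa=\int a\,dP$ and $(a\oplus b)(x,y)=a(x)+b(y)$. The norms of $L^2(P_n)$, $L^2(Q_m)$ and $L^2(P_n\otimes Q_m)$ are $\|\cdot\|_n$, $\|\cdot\|_m$ and $\|\cdot\|_{n\times m}$. A \emph{direction} is a pair $\gamma=(\alpha,\beta)$ of finite signed measures, each of total mass zero. Its norm $\|\gamma\|$ is the sum of the two total variation norms, and $\langle\gamma,(a,b)\rangle=\int a\,d\alpha+\int b\,d\beta$. The constant $K$ may change between occurrences. It depends only on $\|c\|_\infty$ and on the constant $L$ of Definition~\ref{def:regular}.

Limits are understood along every sequence $n,m\to\infty$ with $m/(n+m)\to\lambda\in(0,1)$. Convergence in $\ell^\infty$ means weak convergence to a tight limit. A process $Z_{n,m}$ is \emph{$\varrho$-equicontinuous} if $\sup_{\varrho(s,t)<\delta}|Z_{n,m}(s)-Z_{n,m}(t)|\to0$ in probability as first $n,m\to\infty$ and then $\delta\to0$. Countability is assumed only for measurability. If every member of $\cF$ is the pointwise limit of a sequence from a fixed countable subclass, it suffices to consider that subclass.

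\section{Preliminaries}\label{sec:prelim}

We use the following standard description of the entropic plan.

\begin{Proposition}[\citealp{DMG}; {\citealp[Section~4]{Nutz}}]\label{prop:structure}
For each $\mu=(P,Q)$ there are bounded measurable potentials $f,g$ such that $\xi_\mu=e^{f\oplus g-c}$ satisfies
\begin{equation}\label{eq:schroedinger}
\int\xi_\mu(x,\cdot)\,dQ=\int\xi_\mu(\cdot,y)\,dP=1\qquad\text{for all }x,y\in\Omega .
\end{equation}
These equations determine $f\oplus g$. Moreover, $d\pi_\mu=\xi_\mu\,d(P\otimes Q)$ and $S(\mu)=Pf+Qg$.
\end{Proposition}

Let $\osc a=\sup_{x,x'}|a(x)-a(x')|$. By \eqref{eq:schroedinger}, $\osc g\le2\|c\|_\infty$. Hence $\xi_\mu(x,y)/\xi_\mu(x,y')\le\kappa:=e^{4\|c\|_\infty}$, and therefore
\[
1/\kappa\le\xi_\mu\le\kappa .
\]
Let $H_\mu=L^2_0(P)\times L^2_0(Q)$ be the Hilbert space of pairs of centered functions. Let $\cE_\mu$ be the Banach space of pairs $h=(a,b)$ of bounded measurable functions with $Pa=Qb=0$, normed by $[h]=\max(\osc a,\osc b)$. In $\cE_\mu$ we do not identify functions that agree almost everywhere, and $[h]$ dominates the uniform norms of $a$ and $b$. For a direction $\gamma=(\alpha,\beta)$ and $h=(a,b)$ put
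\[
\cB\gamma=\Big(\int\xi_\mu(\cdot,y)\,d\beta(y),\ \int\xi_\mu(x,\cdot)\,d\alpha(x)\Big),\qquad \cA h=\cB(aP,bQ).
\]

\begin{Lemma}\label{lem:operators}
We have $\cB\gamma\in\cE_\mu$. The operator $\cA$ is self-adjoint on $H_\mu$ and has norm at most $1-1/\kappa$ on both $H_\mu$ and $\cE_\mu$. Thus $\cR=(I+\cA)^{-1}$ exists on both spaces and has norm at most $\kappa$. For $h\in\cE_\mu$,
\begin{equation}\label{eq:adjoint}
\langle\gamma,\cR h\rangle=\langle\gamma,h\rangle-\langle\cR\cB\gamma,h\rangle_{H_\mu}.
\end{equation}
\end{Lemma}

The proof is in Appendix~\ref{app:prelim}, where we also check that the functionals under study are measurable in the observations.

\section{Weak Limits}\label{sec:limits}

We first state the general expansion and then its consequences for each of the three functionals. Together they give Theorem~\ref{thm:main}.

\subsection{Expansion of entropic optimal transport functionals}

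\begin{Definition}\label{def:regular}
Let $L\ge1$. A functional $T\colon\cP(\Omega)^2\to\R$ is \emph{$L$-regular} if $\omega\mapsto T(\mu_\omega)$ is measurable for every pair $\mu_\omega$ of probability kernels, and if for every $\mu$ there is an \emph{influence function} $\dot T_\mu\in\cE_\mu$ with the following property. For any directions $\gamma_1,\dots,\gamma_d$ there is a holomorphic function $F$ on $\{z\in\mathbb C^d:\sum_i|z_i|\|\gamma_i\|<1/L\}$ such that
\[
|F|\le L,\qquad\partial_iF(0)=\langle\gamma_i,\dot T_\mu\rangle,
\]
and $F(z)=T(\mu+\sum_iz_i\gamma_i)$ whenever $z$ is real and $\mu+\sum_iz_i\gamma_i\in\cP(\Omega)^2$.
\end{Definition}

The difference of two $L$-regular functionals is $2L$-regular. Cauchy's estimate along a segment gives
\begin{equation}\label{eq:lipschitz}
|T(\mu')-T(\mu)|\le L^2\|\mu'-\mu\| .
\end{equation}

\begin{Proposition}\label{prop:regular}
For $|\eta|\le1$ and $x,y\in\Omega$, the following functionals are $L$-regular, with $L$ depending only on $\|c\|_\infty$:
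\[
\begin{array}{c|c}
T(\mu)&\dot T_\mu\\ \hline
S(\mu)&(f-Pf,\ g-Qg)\\
\pi_\mu(\eta)&\cR(\eta_1-\pi(\eta),\ \eta_2-\pi(\eta))\\
\pi_\mu(\eta\mid x)&\cR(0,\ \varphi_{\eta,x})\\
\log\xi_\mu(x,y)&-\cR(\xi(\cdot,y)-1,\ \xi(x,\cdot)-1).
\end{array}
\]
Moreover, if $\mu+\gamma\in\cP(\Omega)^2$, then as $t\downarrow0$,
\begin{equation}\label{eq:local}
\xi_{\mu+t\gamma}=\xi_\mu e^{u_t\oplus v_t-\tau_t},\qquad (u_t,v_t)=-t\,\cR\cB\gamma+O(t^2)\ \text{ in }\cE_\mu,\qquad\tau_t=O(t^2).
\end{equation}
\end{Proposition}

\begin{Theorem}\label{thm:expansion}
Let $T$ be $L$-regular. Let $X_1,\dots,X_n,Y_1,\dots,Y_m$ be independent, with laws $X_i\sim P^i$ and $Y_j\sim Q^j$. Put $P=\frac1n\sum_iP^i$ and $Q=\frac1m\sum_jQ^j$, and define $T^{(k)}_{n,m}$ by \eqref{eq:Tk}. Then, for all integers $r\ge1$ and all $p\ge1$,
\[
\bigg(\E\Big|T(\mu_{n,m})-\sum_{k=0}^{r-1}T^{(k)}_{n,m}\Big|^p\bigg)^{1/p}\le\Big(\frac{Krp}{N}\Big)^{r/2}.
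\]
In addition, $T^{(1)}_{n,m}=\langle\mu_{n,m}-\mu,\dot T_\mu\rangle$ and $|\E T^{(3)}_{n,m}|\le K/N^2$.
\end{Theorem}

Both results are proved in Section~\ref{sec:expansion}, and they imply Assertion 1 of Theorem~\ref{thm:main}. We now return to i.i.d.\ samples. Let $\G$ be the centered Gaussian process on $H_\mu$ with
\[
\E\,\G(a,b)\G(a',b')=\lambda P(aa')+(1-\lambda)Q(bb').
\]
Taking $r=2$, we get
\begin{equation}\label{eq:clt}
\sqrt N\big(T(\mu_{n,m})-T(\mu)\big)\convW\G(\dot T_\mu),
\end{equation}
jointly for finitely many regular functionals. The limit degenerates exactly when $\dot T_\mu=0$ in $H_\mu$. Taking $r=1$ gives the following estimate of \citet{RS}; a short derivation is in Appendix~\ref{app:limits}.

\begin{Corollary}\label{cor:potentials}
Write $\ell=\log(\xi_{n,m}/\xi)=u\oplus v$ with $Q_mv=0$. Then $\|u\|_\infty+\|v\|_\infty\le K$ and
\[
\E\|\ell\|_{n\times m}^2=\E\|u\|_n^2+\E\|v\|_m^2\le K/N .
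\]
\end{Corollary}

\subsection{Entropic optimal transport cost}

Let $\xi-1=\sum_ks_k\,p_k\otimes q_k$ be a singular value decomposition in $L^2(P\otimes Q)$. The systems $(p_k)$ and $(q_k)$ are orthonormal and centered, and $0<s_k\le1-1/\kappa$. Let $G_k,G_k'$ be independent standard normal variables.

\begin{Theorem}\label{thm:cost}
We have
\begin{multline}\label{eq:costlimit}
N\big(S(\mu_{n,m})-S(\mu)-(P_n-P)f-(Q_m-Q)g\big)\\
\convW\sum_k\frac{s_k^2\big(\lambda G_k^2+(1-\lambda)G_k'^2\big)-2s_k\sqrt{\lambda(1-\lambda)}\,G_kG_k'}{2(1-s_k^2)} .
\end{multline}
The limit is non-constant unless $\xi=1$ almost everywhere. Moreover, for all $n,m$,
\[
\Big|\E S(\mu_{n,m})-S(\mu)-\frac1{2N}\sum_k\frac{s_k^2}{1-s_k^2}\Big|\le\frac K{N^2}.
\]
\end{Theorem}

If \eqref{eq:clt} degenerates, then $f$ and $g$ are almost everywhere constant and the linear terms in \eqref{eq:costlimit} vanish. If also $\xi=1$ almost everywhere, then $c$ is almost everywhere constant and the estimator is exact. This gives Assertion 2 for the cost. Case (b) occurs, for instance, for the uniform distribution on a sphere with the geodesic distance as cost.

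\subsection{Expectation under entropic optimal transport plan}

For $T(\mu)=\pi_\mu(\eta)$, the limit \eqref{eq:clt} degenerates exactly when $\eta_1$ and $\eta_2$ are almost everywhere constant. If $\eta$ itself is $P\otimes Q$-almost everywhere constant, the estimator is exact. The remaining case of Assertion 2 is the following.

\begin{Theorem}\label{thm:plandeg}
Suppose that $\eta_1$ and $\eta_2$ are almost everywhere constant and that $\eta$ is not. Let $(\eta-\pi(\eta))\xi=\sum_k\sigma_k\,a_k\otimes b_k$ be a singular value decomposition in $L^2(P\otimes Q)$. Then
\begin{equation}\label{eq:planlimit}
N\big(\pi_{n,m}(\eta)-\pi(\eta)\big)\convW\sum_k\sigma_k\,\G\big(\cR(a_k,0)\big)\,\G\big(\cR(0,b_k)\big).
\end{equation}
The series converges in $L^1$ and is not almost surely constant.
\end{Theorem}

For the functional limit we compare the empirical plan with an oracle that knows $\xi$. Put
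\[
Z_{n,m}(\eta)=\sqrt N\big(\pi_{n,m}(\eta)-\pi(\eta)\big),\qquad
W_{n,m}(\eta)=\sqrt N\int\eta\,\xi\,d(P_n\otimes Q_m-P\otimes Q).
\]

\begin{Theorem}\label{thm:planprocess}
For a countable class $\cF$ of measurable functions bounded by one, the following are equivalent.
\begin{enumerate}
\item[(i)] $Z_{n,m}$ converges in $\ell^\infty(\cF)$.
\item[(ii)] $W_{n,m}$ converges in $\ell^\infty(\cF)$.
\item[(iii)] $\{\eta_1:\eta\in\cF\}$ is $P$-Donsker, $\{\eta_2:\eta\in\cF\}$ is $Q$-Donsker, and \eqref{eq:degenerate} holds.
\end{enumerate}
The limit in (i) is $\eta\mapsto\G\big(\cR(\eta_1-\pi(\eta),\eta_2-\pi(\eta))\big)$.
\end{Theorem}

\begin{Example}\label{ex:third}
Let $c=0$ and let $P=Q$ be uniform on $[0,1]$. Let $\cF$ consist of all products $a\otimes b$ of dyadic step functions with values $\pm1$ and mean zero. Then $\eta_1=\eta_2=0$ for every $\eta\in\cF$, so both Donsker conditions hold. However, $a$ and $b$ can be chosen equal to one at all observations. Hence $\sup_{\cF}|Z_{n,m}|=\sqrt N$.
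\end{Example}

\subsection{Conditional expectation under entropic optimal transport plan}

For $T(\mu)=\pi_\mu(\eta\mid x)$, the limit \eqref{eq:clt} degenerates exactly when $\varphi_{\eta,x}=0$ in $L^2(Q)$. Then $\eta(x,\cdot)$ is $Q$-almost everywhere constant and the estimator is exact. Thus case (b) does not occur, which completes Assertion 2. For $t=(\eta,x)$ abbreviate $\varphi_t=\varphi_{\eta,x}$.

\begin{Theorem}\label{thm:condprocess}
Let $\cT$ be a countable set of pairs $t=(\eta,x)$ with $|\eta|\le1$. The process
\[
Z_{n,m}(t)=\sqrt N\big(\pi_{n,m}(\eta\mid x)-\pi(\eta\mid x)\big)
\]
converges in $\ell^\infty(\cT)$ if and only if $\{\varphi_t:t\in\cT\}$ is $Q$-Donsker and \eqref{eq:weightedGC} holds. The limit is $t\mapsto\G(\cR(0,\varphi_t))$.
\end{Theorem}

\subsection{Proofs for weak limits}

In the first two proofs $\gamma=(\alpha,\beta)=\mu_{n,m}-\mu$. By Theorem~\ref{thm:expansion} with $r=3$, the weak limits in question are those of $NT^{(2)}_{n,m}$.

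\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By Proposition~\ref{prop:regular}, $\frac d{dt}S(\mu+t\gamma)=\langle\gamma,(f+u_t,g+v_t)\rangle$. Hence \eqref{eq:local} and \eqref{eq:adjoint} show that the second Taylor coefficient is
\begin{equation}\label{eq:hessian}
\mathsf q(\alpha,\beta)=-\tfrac12\langle\gamma,\cR\cB\gamma\rangle
=-\iint\xi\,d\alpha\,d\beta+\tfrac12\langle\cR\cB\gamma,\cB\gamma\rangle_{H_\mu}.
\end{equation}
Put $A_k=\sqrt N\alpha(p_k)$ and $B_k=\sqrt N\beta(q_k)$. Almost surely, $\sqrt N\cB\gamma=\sum_ks_k(B_kp_k,A_kq_k)$ in $H_\mu$. On the span of $(p_k,0)$ and $(0,q_k)$, the operator $\cR$ has the matrix
\[
\frac1{1-s_k^2}\begin{pmatrix}1&-s_k\\-s_k&1\end{pmatrix}.
\]
Therefore
\begin{equation}\label{eq:S2}
NS^{(2)}_{n,m}=-\sum_ks_kA_kB_k+\sum_k\frac{s_k^2(A_k^2+B_k^2-2s_kA_kB_k)}{2(1-s_k^2)} .
\end{equation}
The products $A_kB_k$ are centered and orthogonal, with second moments at most one, and $\E A_k^2+\E B_k^2=1$. So the terms with $k>J$ contribute at most $(\sum_{k>J}s_k^2)^{1/2}+K\sum_{k>J}s_k^2$ in $L^1$, uniformly in $n,m$. The same bound holds for the limiting series. For $k\le J$, the pairs $(A_k,B_k)$ converge jointly to $(\sqrt\lambda G_k,\sqrt{1-\lambda}G_k')$. Letting $J\to\infty$ proves \eqref{eq:costlimit}.

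The summands of the limit are independent and non-constant, so the limit is constant only if the sum is empty. For the bias, take expectations in \eqref{eq:S2} and use Theorem~\ref{thm:expansion} with $r=4$, together with its bound on $\E S^{(3)}_{n,m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plandeg}]
Let $\chi=(\eta-\pi(\eta))\xi$. The function $\int\chi(\cdot,y)\,dQ(y)$ vanishes $P$-almost everywhere, and so almost surely at every $X_i$. The same holds in the other variable. By \eqref{eq:local}, almost surely,
\[
\pi_{\mu+t\gamma}(\eta)-\pi(\eta)=e^{-\tau_t}\iint\chi\;d\big(e^{u_t}(P+t\alpha)-P\big)\,d\big(e^{v_t}(Q+t\beta)-Q\big).
\]
Write $(\dot u,\dot v)=-\cR\cB\gamma$. It follows that $T^{(1)}_{n,m}=0$ and
\[
NT^{(2)}_{n,m}=U(\chi):=N\iint\chi\;d(\alpha+\dot uP)\,d(\beta+\dot vQ).
\]
For any $\chi'\in L^2_0(P)\otimes L^2_0(Q)$, independence gives
\[
\E\Big(\iint\chi'd\alpha\,d\beta\Big)^2=\frac{\|\chi'\|^2}{nm},\quad
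\E\Big\|\int\chi'd\alpha\Big\|^2_{L^2(Q)}=\frac{\|\chi'\|^2}{n},\quad
\E\Big\|\int\chi'd\beta\Big\|^2_{L^2(P)}=\frac{\|\chi'\|^2}{m}.
\]
Taking $\chi'=\xi-1$ shows that $\E\|(\dot u,\dot v)\|_{H_\mu}^2\le K/N$. Expanding $U$ into four terms and using the Cauchy--Schwarz inequality, we obtain $\E|U(\chi')|\le K\|\chi'\|$.

Since $\chi$ is bounded, each $a_k$ and $b_k$ has a bounded version. By \eqref{eq:adjoint},
\[
U(a_k\otimes b_k)=N\langle\gamma,\cR(a_k,0)\rangle\langle\gamma,\cR(0,b_k)\rangle .
\]
The central limit theorem gives the asserted limit for every finite partial sum of $\chi$. The bound on $\E|U(\chi')|$ controls the tails uniformly in $n,m$, and by Fatou's lemma it also controls the tails of the limiting series. This proves \eqref{eq:planlimit} and the $L^1$ convergence.

It remains to show that the limit is not constant. Write $\G(\cR h)=\G_0(Jh)$, where $\G_0$ is isonormal on $H_\mu$ and $J=\operatorname{diag}(\sqrt\lambda,\sqrt{1-\lambda})\cR$ is boundedly invertible. Put $h_k=(a_k,0)$ and $h_k'=(0,b_k)$. By Wick's formula, any finite part of the series has variance
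\[
\frac12\Big\|(J\otimes J)\sum_k\sigma_k(h_k\otimes h_k'+h_k'\otimes h_k)\Big\|^2 .
\]
This lies between two fixed positive multiples of the corresponding sum $\sum_k\sigma_k^2$. As $\chi\neq0$, the centered partial sums converge in $L^2$ to a variable with positive variance.
\end{proof}

The functional limits require two lemmas. In both, $(T_t)_{t\in\cT}$ is a countable family of $L$-regular functionals and $Z_{n,m}(t)=\sqrt N(T_t(\mu_{n,m})-T_t(\mu))$. The first is a version of the usual tightness criterion and is proved in Appendix~\ref{app:limits}.

\begin{Lemma}\label{lem:criterion}
Let $\varrho(s,t)$ be a semimetric that is bounded above and below by positive multiples of $\|\dot T_{s,\mu}-\dot T_{t,\mu}\|_{H_\mu}$. Then $Z_{n,m}$ converges in $\ell^\infty(\cT)$ if and only if $(\cT,\varrho)$ is totally bounded and $Z_{n,m}$ is $\varrho$-equicontinuous. It suffices to check equicontinuity for even $n$ and $m$. If $Z_{n,m}$ converges, then
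\[
\lim_{\delta\to0}\limsup_{n,m}\ \E\sup_{\varrho(s,t)<\delta}|Z_{n,m}(s)-Z_{n,m}(t)|^2=0 .
\]
\end{Lemma}

The second lemma says that a process can be uniformly small only if its \emph{empirical} influence functions are uniformly small.

\begin{Lemma}\label{lem:reverse}
With $\bar\mu=\mu_{2n,2m}$,
\[
\E\sup_{t\in\cT}\|\dot T_{t,\bar\mu}\|^2_{H_{\bar\mu}}\le K\,\frac{\max(n,m)}{N}\Big(\E\sup_{t\in\cT}Z_{n,m}(t)^2+\frac1N\Big).
\]
\end{Lemma}

\begin{proof}
By monotone convergence we may assume that $\cT$ is finite. Let $t^*$ be the first index attaining the supremum on the left, and let $(a,b)=\dot T_{t^*,\bar\mu}$. Both depend on the data only through $\bar\mu$.

Let $\varepsilon_1,\dots,\varepsilon_{n+m}$ be independent uniform signs, independent of the data. Select $X_i$ if $\varepsilon_i=1$ and $X_{n+i}$ otherwise. Select $Y_j$ if $\varepsilon_{n+j}=1$ and $Y_{m+j}$ otherwise. Let $\mu^\varepsilon$ be the pair of empirical measures of the selected points. Given the data, these points are independent and their laws average to $\bar\mu$. Apply Theorem~\ref{thm:expansion} conditionally, with $r=p=2$, to $\mu^\varepsilon$ and to $\mu^{-\varepsilon}$. Up to an error of $L^2$ norm at most $K/N$,
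\begin{equation}\label{eq:halves}
T_{t^*}(\mu^\varepsilon)-T_{t^*}(\mu^{-\varepsilon})
=\frac1n\sum_{i=1}^n\varepsilon_i\big(a(X_i)-a(X_{n+i})\big)+\frac1m\sum_{j=1}^m\varepsilon_{n+j}\big(b(Y_j)-b(Y_{m+j})\big).
\end{equation}
Unconditionally, each of $\mu^{\pm\varepsilon}$ has the law of $\mu_{n,m}$. So the left side has second moment at most $4N^{-1}\E\sup_tZ_{n,m}(t)^2$.

The function $a$ is invariant under permutations of $X_1,\dots,X_{2n}$, and $P_{2n}a=0$. By exchangeability,
\[
\E\big(a(X_i)-a(X_{n+i})\big)^2=\frac1{2n(2n-1)}\,\E\sum_{k\ne l}\big(a(X_k)-a(X_l)\big)^2\ge2\,\E P_{2n}(a^2).
\]
The same holds for $b$. Hence the right side of \eqref{eq:halves} has second moment at least $2\,\E\|(a,b)\|^2_{H_{\bar\mu}}/\max(n,m)$. Comparing the two sides proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planprocess}]
Put $T_\eta(\mu')=\pi_{\mu'}(\eta)$ and $O_\eta(P',Q')=\iint\eta\xi\,dP'dQ'$, where $\xi$ is frozen at its population value. The bilinear functional $O_\eta$ is regular. Its influence function at $\mu_{n,m}$ is
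\[
e_\eta=\Big(\int\eta\xi\,dQ_m-O_\eta(\mu_{n,m}),\ \int\eta\xi\,dP_n-O_\eta(\mu_{n,m})\Big),
\]
and at $\mu$ it is $(\eta_1-\pi(\eta),\eta_2-\pi(\eta))$. Let $\varrho(\eta,\eta')$ be the $H_\mu$-distance between these population influence functions. Since $\cR$ is boundedly invertible, Lemma~\ref{lem:criterion} applies with this $\varrho$ to both $Z_{n,m}$ and $W_{n,m}$. Let
\[
\cF_\delta=\{\eta-\eta':\eta,\eta'\in\cF,\ \varrho(\eta,\eta')<\delta\}.
\]
In this proof, $\|\cdot\|$ is the norm of $H_{\mu_{n,m}}$.

\emph{Comparison of the two processes.} Take $\ell=u\oplus v$ from Corollary~\ref{cor:potentials}. Since $|e^\ell-1-\ell|\le K\ell^2$ and $Q_mv=0$, every $\eta$ with $|\eta|\le2$ satisfies
\begin{equation}\label{eq:compare0}
\big|\pi_{n,m}(\eta)-O_\eta(\mu_{n,m})(1+P_nu)\big|\le\|e_\eta\|\,\|\ell\|_{n\times m}+K\|\ell\|^2_{n\times m}.
\end{equation}
Consider the constant function $\eta=1$. By \eqref{eq:schroedinger}, $\E(O_1(\mu_{n,m})-1)^2\le K/(nm)$ and $\E\|e_1\|^2\le K/N$. Also $O_1(\mu_{n,m})\ge1/\kappa$ and $\pi_{n,m}(1)=1$. Thus \eqref{eq:compare0} gives $\E|P_nu|\le K/N$. Using \eqref{eq:compare0} again, we find
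\begin{equation}\label{eq:compare}
\E\sup_{\cF_\delta}|Z_{n,m}-W_{n,m}|\le K\Big(\E\sup_{\eta\in\cF_\delta}\|e_\eta\|^2\Big)^{1/2}+\frac K{\sqrt N}.
\end{equation}
By Proposition~\ref{prop:regular} at $\mu_{n,m}$, the empirical operator $I+\cA$ maps $\dot T_{\eta,\mu_{n,m}}$ to the centered version of $(\int\eta\xi_{n,m}dQ_m,\int\eta\xi_{n,m}dP_n)$. As $|\xi_{n,m}-\xi|\le K|\ell|$, it follows that
\begin{equation}\label{eq:influences}
\|e_\eta\|\le2\|\dot T_{\eta,\mu_{n,m}}\|+K\|\ell\|_{n\times m}.
\end{equation}

\emph{Equivalence of (i) and (ii).} Assume that one of the two processes converges. Then $(\cF,\varrho)$ is totally bounded. Under (ii), apply Lemma~\ref{lem:reverse} to $(O_\eta)_{\eta\in\cF_\delta}$. Under (i), apply it to $(T_\eta)_{\eta\in\cF_\delta}$ and use \eqref{eq:influences}. In either case the last statement of Lemma~\ref{lem:criterion} yields
\[
\lim_{\delta\to0}\ \limsup_{n,m\text{ even}}\ \E\sup_{\eta\in\cF_\delta}\|e_\eta\|^2=0 .
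\]
By \eqref{eq:compare}, the other process is $\varrho$-equicontinuous along even sample sizes. It converges by Lemma~\ref{lem:criterion}. The limit in (i) is identified by \eqref{eq:clt}.

\emph{Equivalence of (ii) and (iii).} Hoeffding's decomposition reads
\[
W_{n,m}(\eta)=\sqrt N(P_n-P)\eta_1+\sqrt N(Q_m-Q)\eta_2+\sqrt N\iint\eta\xi\,d(P_n-P)\,d(Q_m-Q).
\]
Hence (iii) implies (ii). Conversely, the first two terms are the conditional expectations of $W_{n,m}(\eta)$ given the $X$-sample and given the $Y$-sample. Under (ii), Lemma~\ref{lem:criterion} and Jensen's inequality show that both are $\varrho$-equicontinuous. Since $(\cF,\varrho)$ is totally bounded, the two Donsker properties follow. The third term is then $\varrho$-equicontinuous as well. Its second moment at each $\eta$ is at most $KN/(nm)\to0$, so it tends to zero uniformly in probability. This is \eqref{eq:degenerate}.
\end{proof}

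\begin{proof}[Proof of Theorem~\ref{thm:condprocess}]
We may add to $\cT$ an index $0$ with $\eta=0$, for which $\varphi_0=0$ and $Z_{n,m}(0)=0$. Lemma~\ref{lem:criterion} applies with $\varrho(s,t)=\|\varphi_s-\varphi_t\|_{L^2(Q)}$. For $t=(\eta,x)$ write $\xi_t=\xi(x,\cdot)$. With $u,v$ from Corollary~\ref{cor:potentials}, put
\[
M_t=Q_m(\xi_te^v)=e^{-u(x)},\qquad V(t)=\sqrt N\,Q_m(\varphi_te^v),\qquad W(t)=\sqrt N\,Q_m\varphi_t .
\]
Then $Z_{n,m}(t)=V(t)/M_t$ and $1/K\le M_t\le K$. Since $|M_t-Q_m\xi_t|\le K\|v\|_m$, condition \eqref{eq:weightedGC} is equivalent to
\begin{equation}\label{eq:mass}
\sup_t\varrho(t,0)\,|M_t-1|\convP0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:VW}
|(V-W)(s)-(V-W)(t)|\le K\sqrt N\|v\|_m\,\|\varphi_s-\varphi_t\|_m,\qquad\sqrt N\|v\|_m=O_p(1).
\end{equation}

\emph{Consequences of either hypothesis.} Suppose that $Z_{n,m}$ converges or that $\{\varphi_t\}$ is Donsker. Then $(\cT,\varrho)$ is totally bounded. By \eqref{eq:VW} with $s=0$, the suprema of $|Z_{n,m}|$, $|V|$ and $|W|$ are all $O_p(1)$. In particular $\E\sup_t|Q_m\varphi_t|\to0$. Symmetrization and contraction (\citealp[Lemma~2.3.6]{vdVW}; \citealp[Theorem~4.12]{LT}) transfer this uniform law of large numbers to the bounded class $\{(\varphi_s-\varphi_t)^2\}$. Thus
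\begin{equation}\label{eq:GC}
\sup_{s,t}\big|\|\varphi_s-\varphi_t\|_m-\varrho(s,t)\big|\convP0 .
\end{equation}
By \eqref{eq:VW} and \eqref{eq:GC}, $V$ is $\varrho$-equicontinuous if and only if $W$ is, that is, if and only if $\{\varphi_t\}$ is Donsker.

\emph{Equivalence under \eqref{eq:mass}.} Suppose that \eqref{eq:mass} holds and that one of $Z_{n,m}$, $V$ is $\varrho$-equicontinuous. Since $1/K\le M_t\le K$, both processes are then uniformly small in probability on $\{\varrho(t,0)<\delta\}$ as $\delta\to0$. On the complement of this set, $Z_{n,m}(t)-V(t)=(1-M_t)Z_{n,m}(t)$ tends to zero uniformly by \eqref{eq:mass}. So $\sup_t|Z_{n,m}(t)-V(t)|\convP0$, and both processes are $\varrho$-equicontinuous. This proves sufficiency. For necessity it remains to derive \eqref{eq:mass} from the convergence of $Z_{n,m}$.

\emph{Necessity of \eqref{eq:mass}.} The counterpart of $\varphi_t$ at $\mu_{n,m}$ is
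\[
\hat\varphi_t=\xi_{n,m}(x,\cdot)\big(\eta(x,\cdot)-\pi_{n,m}(\eta\mid x)\big)=\frac{e^v}{M_t}\Big(\varphi_t-\xi_t\frac{Z_{n,m}(t)}{\sqrt N}\Big).
\]
Hence $\sup_t\|\hat\varphi_t-\varphi_t/M_t\|_m\convP0$. By Proposition~\ref{prop:regular}, $\|\hat\varphi_s-\hat\varphi_t\|_m$ is at most twice the distance between the two empirical influence functions. Apply Lemma~\ref{lem:reverse} to the differences of the functionals with $\varrho(s,t)<\delta$, and use Lemma~\ref{lem:criterion}. We obtain that
\[
\omega(\delta)=\sup_{\varrho(s,t)<\delta}\|\varphi_s/M_s-\varphi_t/M_t\|_m
\]
tends to zero in probability as first $n,m\to\infty$ through even values and then $\delta\to0$.

Fix a finite $\delta$-net of $\cT$. On the net, $M_s\convP1$ by the law of large numbers. Given $t$, choose $s$ in the net with $\varrho(s,t)<\delta$. By \eqref{eq:GC}, uniformly in $t$,
\[
\|\varphi_t\|_m\,|M_t^{-1}-1|\le\omega(\delta)+\|\varphi_s\|_m\,|M_s^{-1}-1|+\|\varphi_s-\varphi_t\|_m\le\omega(\delta)+\delta+o_p(1).
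\]
Together with \eqref{eq:GC}, this proves \eqref{eq:mass}, and hence \eqref{eq:weightedGC}, for even sample sizes. The left side of \eqref{eq:weightedGC} changes by at most $K/m$ when $m$ increases by one, so the restriction can be dropped. The limit is identified by \eqref{eq:clt}.
\end{proof}

\section{Applications}\label{sec:applications}

The cost remains bounded and measurable. The proofs for this section are in Appendix~\ref{app:applications}.

\subsection{Sinkhorn divergence}

The Sinkhorn divergence \citep{GPC} is $D(P,Q)=S(P,Q)-\frac12S(P,P)-\frac12S(Q,Q)$. If $c$ is symmetric and $P=Q$, then $\xi$ is symmetric. Let $(\zeta_k)$ be the nonzero eigenvalues of the kernel $\xi-1$ on $L^2(P)$, repeated according to multiplicity. They are square summable and may have either sign.

\begin{Corollary}\label{cor:divergence}
If $c$ is symmetric and $P=Q$, then
\[
2N\,D(P_n,Q_m)\convW\sum_k\frac{\zeta_k}{1-\zeta_k^2}(G_k^2-1)+\sum_k\frac{\zeta_k^3}{1-\zeta_k^2}+\int\xi(x,x)\,dP(x)-1 .
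\]
\end{Corollary}

If $\Omega$ is compact and $e^{-c}$ is continuous and positive semidefinite, Mercer's theorem reduces the limit to $\sum_k\zeta_kG_k^2/(1-\zeta_k^2)$. This is a weighted sum of chi-square variables, as in the smooth case \citep{GLN}. For general costs that simpler formula is false. If $c(x,y)=\mathbf 1(x\ne y)$ and $P$ has no atoms, there are no nonzero eigenvalues, yet the limit is $e-1$.

\subsection{Optimal transport colocalization curves}

\begin{Corollary}\label{cor:donsker}
The process $\sqrt N(\pi_{n,m}-\pi)$ converges in $\ell^\infty(\cF)$ for every countable, uniformly bounded $P\otimes Q$-Donsker class $\cF$. In particular,
\[
t\mapsto\sqrt N\big(\pi_{n,m}(c\le t)-\pi(c\le t)\big)
\]
converges in $\ell^\infty(\R)$ to a centered Gaussian process.
\end{Corollary}

The curve $t\mapsto\pi(c\le t)$ was introduced by \citet{KTM}. \citet{GH} cover finitely many values of $t$, and \citet{AMR} consider the whole curve for continuous costs on locally compact spaces.

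\subsection{H\"older and Wasserstein distances between plans}

\begin{Corollary}\label{cor:holder}
Let $\Omega=[0,1]^d$ and let $\cF$ be the unit ball of the H\"older space $C^s([0,1]^{2d})$. If $s>d/2$, then $\sqrt N(\pi_{n,m}-\pi)$ converges in $\ell^\infty(\cF)$ for all $c$, $P$ and $Q$. If $s\le d/2$ and $P$ is uniform, it converges for no $c$ and $Q$.
\end{Corollary}

For $d/2<s\le d$, the class $\cF$ is not Donsker for the uniform distribution on $[0,1]^{2d}$. In particular, for $d=1$, Kantorovich duality shows that $\sqrt N$ times the $1$-Wasserstein distance between $\pi_{n,m}$ and $\pi$ converges in law. By comparison, $n$ independent uniform points in the square approximate their law only at the rate $\sqrt{\log n/n}$ \citep{AKT}.

\subsection{Entropic optimal transport maps}

\begin{Corollary}\label{cor:maps}
Let $E\subset\Omega$ be countable and suppose that $\{c(x,\cdot):x\in E\}$ is $Q$-Donsker. Let $\eta$ be a bounded measurable function of $y$ alone. Then $x\mapsto\sqrt N\big(\pi_{n,m}(\eta\mid x)-\pi(\eta\mid x)\big)$ converges in $\ell^\infty(E)$.
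\end{Corollary}

For compact $\Omega\subset\R^d$, the coordinate functions give a uniform limit for the entropic map $x\mapsto\int y\,\xi(x,y)\,dQ(y)$. The hypothesis holds in every dimension when $c$ is a bounded monotone function of $|x-y|$, because the class is then VC-subgraph. This includes all positive powers of the distance and discontinuous threshold costs.

\subsection{Confidence bands}

The limit laws can be estimated by half-sampling. Suppose that $2n$ and $2m$ observations are available, and let $\mu^{\varepsilon}$, $\mu^{-\varepsilon}$ be the random halves from the proof of Lemma~\ref{lem:reverse}.

\begin{Corollary}\label{cor:resampling}
Let $(T_t)_{t\in\cT}$ be a countable family of $L$-regular functionals for which $Z_{n,m}$ converges in $\ell^\infty(\cT)$. Then, conditionally on the data and in probability,
\[
Z^*(t)=\sqrt{N/2}\,\big(T_t(\mu^\varepsilon)-T_t(\mu^{-\varepsilon})\big)
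\]
converges in $\ell^\infty(\cT)$ to the same limit.
\end{Corollary}

If that limit is not identically zero, the conditional quantiles of $\sup_t|Z^*(t)|/\sqrt{2N}$ are therefore half-widths of asymptotically exact confidence bands around $T_t(\mu_{2n,2m})$.

\section{Proof of the Expansion}\label{sec:expansion}

We prove Proposition~\ref{prop:regular} and Theorem~\ref{thm:expansion} in four steps.
\begin{enumerate}
\item \emph{Holomorphic extension.} We solve \eqref{eq:schroedinger} for complex marginals near any given pair.
\item \emph{Weighted observations.} We give each observation its own weight and view the $p$-th moment of the remainder as a smooth function on a box.
\item \emph{Cancellation on the faces.} By independence, the normal derivative of this function vanishes on each coordinate face.
\item \emph{A deterministic estimate.} We bound any such function at the far corner of the box.
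\end{enumerate}

\subsection*{Step 1 - Holomorphic extension}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
Fix $\mu$, and allow $\gamma=(\alpha,\beta)$ and $h=(u,v)\in\cE_\mu$ to be complex valued. Put
\[
I_1=\int\xi(\cdot,y)e^{v(y)}\,d(Q+\beta)(y),\qquad I_2=\int\xi(x,\cdot)e^{u(x)}\,d(P+\alpha)(x).
\]
If $\|\gamma\|$ and $[h]$ are at most $\delta$, with $\delta=\delta(\kappa)$ small, then $|I_j-1|\le1/2$ everywhere. So
\[
\Psi(\gamma,h)=-\big(\log I_1-P\log I_1,\ \log I_2-Q\log I_2\big)
\]
is a holomorphic map into $\cE_\mu$. Its derivative in $h$, applied to $(a,b)$, is minus the centered version of
\[
\Big(I_1^{-1}\int\xi(\cdot,y)e^{v(y)}b(y)\,d(Q+\beta)(y),\ I_2^{-1}\int\xi(x,\cdot)e^{u(x)}a(x)\,d(P+\alpha)(x)\Big).
\]
Consequently
\[
\|D_h\Psi(\gamma,h)+\cA\|\le K(\|\gamma\|+[h]),\qquad[\Psi(\gamma,0)]\le K\|\gamma\| .
\]
By Lemma~\ref{lem:operators} we can decrease $\delta$ so that $\|D_h\Psi\|\le1-1/(2\kappa)$. Then choose $\rho=\rho(\kappa)\in(0,\delta]$ with $K\rho\le\delta/(2\kappa)$. For $\|\gamma\|<\rho$, the map $\Psi(\gamma,\cdot)$ is a contraction of the ball $\{[h]\le\delta\}$ into itself. Its fixed point $h(\gamma)=(u,v)$ is the limit, uniformly in $\gamma$, of the iterates started at zero. Hence $h(\sum_iz_i\gamma_i)$ is holomorphic in $z$, and it is real for real $z$.

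At the fixed point, $e^uI_1$ is the constant $e^\tau$, where $\tau=P\log I_1$. The function $e^vI_2$ is also constant. Both constants equal $\iint\xi e^{u\oplus v}\,d(P+\alpha)\,d(Q+\beta)$, because the two measures have mass one. If $\mu+\gamma\in\cP(\Omega)^2$, Proposition~\ref{prop:structure} therefore gives
\[
\xi_{\mu+\gamma}=\xi e^{u\oplus v-\tau},\qquad S(\mu+\gamma)=(P+\alpha)(f+u)+(Q+\beta)(g+v)-\tau,
\]
and
\begin{align*}
\pi_{\mu+\gamma}(\eta)&=e^{-\tau}\iint\eta\,\xi\,e^{u\oplus v}\,d(P+\alpha)\,d(Q+\beta),\\
\pi_{\mu+\gamma}(\eta\mid x)&=\pi_\mu(\eta\mid x)+\frac1{I_1(x)}\int\varphi_{\eta,x}\,e^v\,d(Q+\beta).
\end{align*}
These formulas, together with $\log\xi+u\oplus v-\tau$, define the required holomorphic extensions. They are bounded in terms of $\|c\|_\infty$ only.

Differentiating the fixed point equation at zero in the direction $\gamma$ gives $\dot h=-\cB\gamma-\cA\dot h$, that is, $\dot h=-\cR\cB\gamma$. Also $\dot\tau=0$, since $\cB\gamma+\cA\dot h$ is centered. This proves \eqref{eq:local}, and it shows that the derivative of $S$ is $\langle\gamma,(f,g)\rangle$.

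The derivatives of the two expectations have the form $\langle\gamma,h_0\rangle+\langle\dot h,h_0\rangle_{H_\mu}$, with $h_0=(\eta_1-\pi(\eta),\eta_2-\pi(\eta))$ and $h_0=(0,\varphi_{\eta,x})$ respectively. By \eqref{eq:adjoint} this equals $\langle\gamma,\cR h_0\rangle$. Finally, with $\gamma'=(\delta_x-P,\delta_y-Q)$, the derivative of $\log\xi_\mu(x,y)$ is
\[
-\langle\gamma',\cR\cB\gamma\rangle=-\langle\gamma',\cB\gamma\rangle+\langle\cR\cB\gamma',\cB\gamma\rangle_{H_\mu}.
\]
The right side is symmetric in $\gamma$ and $\gamma'$, so it equals $-\langle\gamma,\cR\cB\gamma'\rangle$, as claimed.
\end{proof}

\subsection*{Step 2 - Weighted observations}

We now work in the setting of Theorem~\ref{thm:expansion}. For $i\le n$ and $j\le m$ put
\[
\theta_i=\frac1n,\quad\gamma_i=(\delta_{X_i}-P^i,0),\qquad\theta_{n+j}=\frac1m,\quad\gamma_{n+j}=(0,\delta_{Y_j}-Q^j).
\]
Then $\|\gamma_i\|\le2$, $\sum_i\theta_i=2$, $\sum_i\theta_i^2=1/N$ and $\theta_i\le1/N$. For $w$ in the box $\BB=\prod_{i=1}^{n+m}[0,\theta_i]$, the pair $\mu(w)=\mu+\sum_iw_i\gamma_i$ consists of probability measures. Indeed, its first component is $\sum_{i\le n}\big((\theta_i-w_i)P^i+w_i\delta_{X_i}\big)$, and the second is similar. The random function $F(w)=T(\mu(w))$ satisfies $F(0)=T(\mu)$ and $F(\theta)=T(\mu_{n,m})$.

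By regularity at $\mu(w)$, the function $F$ extends holomorphically to the $\ell^1$-ball of radius $1/(2L)$ around each $w\in\BB$, and the extension is bounded by $L$. Let $F_j$ be the homogeneous part of degree $j$ of its Taylor series at zero. Then $F_j(\theta)=T^{(j)}_{n,m}$, and Cauchy's estimate gives $|F_j(z)|\le L(2L|z|_1)^j$. All these balls lie in $\{|z|_1\le3\}$. So on each of them the remainder
\[
\Phi=F-\sum_{j<r}F_j
\]
is bounded by $L+L\sum_{j<r}(6L)^j\le(6L)^r$.

Let $p$ be an even integer, put $k=rp$, and define
\[
\psi(w)=(6L)^{-k}\,\E\big[\Phi(w)^p\big],\qquad w\in\BB .
\]
Let $e_i$ be the coordinate vectors. Cauchy's estimate for $(z_1,\dots,z_s)\mapsto\Phi(w+\sum_lz_le_{i_l})^p$ on the polydisc of radius $1/(2Ls)$ bounds every partial derivative of $\Phi^p$ of order $s$ by $(6L)^k(2Ls)^s$. These deterministic bounds justify differentiation under the expectation. With $C=4L$, we conclude that $\psi$ is smooth on $\BB$ and that
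\begin{enumerate}
\item[(P1)] its partial derivatives of order $s$ are bounded by $(Ck)^s$, for $0\le s\le2k$;
\item[(P2)] its partial derivatives of order less than $k$ vanish at zero.
\end{enumerate}

\subsection*{Step 3 - Cancellation on the faces}

We claim that
\begin{enumerate}
\item[(P3)] $\partial_i\psi(w)=0$ whenever $w\in\BB$ and $w_i=0$.
\end{enumerate}
Let $\E_i$ denote integration over the $i$-th observation only, and let $w_i=0$. For $t\in[0,1]$, the pair $\mu(tw)$ does not involve that observation. Hence neither do $F(tw)$, its Taylor coefficients $F_j(w)$, or $\Phi(w)$. For the same reason,
\begin{equation}\label{eq:face}
\E_i\,\partial_iF(tw)=\E_i\langle\gamma_i,\dot T_{\mu(tw)}\rangle=0 .
\end{equation}
For small $t$ we have $\partial_iF(tw)=\sum_{j\ge1}t^{j-1}\partial_iF_j(w)$, and the series converges uniformly in the data. Comparing coefficients in \eqref{eq:face} gives $\E_i\partial_iF_j(w)=0$ for every $j$. So $\E_i\partial_i\Phi(w)=0$, and
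\[
\partial_i\psi(w)=p\,(6L)^{-k}\,\E\big[\Phi(w)^{p-1}\,\E_i\partial_i\Phi(w)\big]=0 .
\]

\subsection*{Step 4 - A deterministic estimate}

\begin{Lemma}\label{lem:box}
If a smooth function $\psi\colon\BB\to\R$ satisfies (P1)--(P3) with some $C\ge1$, then
\[
|\psi(\theta)|\le(e^2C)^k(k/N)^{k/2}.
\]
\end{Lemma}

\begin{proof}
Since $|\psi|\le1$, we may assume that $C^2k\le N$. By (P2) and Taylor's formula there is $t\in[0,1]$ such that, in multi-index notation,
\[
\psi(\theta)=\sum_{|\nu|=k}\frac{\theta^\nu}{\nu!}\,\partial^\nu\psi(t\theta).
\]
Let $J(\nu)=\{i:\nu_i=1\}$. For $i\in J(\nu)$, the function $\partial^\nu\psi$ is a derivative of $\partial_i\psi$ in directions tangent to the face $\{w_i=0\}$. By (P3) it vanishes on that face. Integrating once in each coordinate of $J(\nu)$ and using (P1), we get
\[
|\partial^\nu\psi|\le(Ck)^{k+|J(\nu)|}\prod_{i\in J(\nu)}\theta_i\qquad\text{on }\BB .
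\]
Hence $|\psi(\theta)|$ is at most $(Ck)^k$ times the coefficient of $z^k$ in
\[
\Gamma(z)=\prod_i\Big(1+Ck\,\theta_i^2z+\sum_{l\ge2}\frac{(\theta_iz)^l}{l!}\Big).
\]
All coefficients of $\Gamma$ are nonnegative, so this coefficient is at most $z^{-k}\Gamma(z)$ for every $z>0$. Take $z=\sqrt{kN}$. Then $\theta_iz\le1$ and $Ck\le z$. Each factor of $\Gamma(z)$ is thus at most $1+2\theta_i^2z^2$, and $\Gamma(z)\le e^{2z^2/N}=e^{2k}$. We obtain $|\psi(\theta)|\le(Ck)^k(kN)^{-k/2}e^{2k}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
For even $p$, Lemma~\ref{lem:box} gives
\[
\big(\E\,\Phi(\theta)^p\big)^{1/p}\le(24e^2L^2)^r(rp/N)^{r/2}.
\]
For general $p\ge1$, apply this with an even integer in $[p,2p]$. The formula for $T^{(1)}_{n,m}$ is part of Definition~\ref{def:regular}.

By \eqref{eq:face}, $\E\,\partial_iF$ vanishes on the face $\{w_i=0\}$. So $\E\,\partial^\nu F(0)=0$ whenever some $\nu_i=1$. Among the derivatives of order three only the pure ones remain, and
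\[
|\E T^{(3)}_{n,m}|=\frac16\Big|\sum_i\theta_i^3\,\E\,\partial_i^3F(0)\Big|\le\frac K{N^2}.\qedhere
\]
\end{proof}

\appendix

\section{Omitted proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:operators}]
Fubini's theorem and \eqref{eq:schroedinger} show that $\cB\gamma$ is centered, that $\cA$ is self-adjoint, and that $\langle\gamma,\cA h\rangle=\langle\cB\gamma,h\rangle_{H_\mu}$. Since $\cR h=h-\cA\cR h$, identity \eqref{eq:adjoint} follows once $\cR$ is known to exist.

On centered functions we may replace $\xi$ by $\xi-1/\kappa$ in the definition of $\cA$. This kernel is nonnegative and integrates to $1-1/\kappa$ in each variable. The Cauchy--Schwarz inequality gives the bound on $H_\mu$. The bound on $\cE_\mu$ holds because two averages of a function differ by at most its oscillation. This also applies to complex valued functions. The Neumann series now gives $\cR$ and the bound on its norm.
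\end{proof}

\emph{Measurability.} The derivative of $g\mapsto\log\int e^{g(y)-c(\cdot,y)}dQ(y)$ is a Markov kernel. It dominates $e^{-2\|c\|_\infty}$ times the probability measure proportional to $e^gQ$. Each Sinkhorn half-step therefore contracts oscillations of differences by the factor $1-e^{-2\|c\|_\infty}$, and the normalized iterates converge uniformly to the potentials. If the marginals are probability kernels in a parameter $\omega$, each iterate is jointly measurable in $\omega$ and the space variable. Hence so are the potentials, and the functionals of Proposition~\ref{prop:regular} are measurable in $\omega$.

\section{Omitted proofs of Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Corollary~\ref{cor:potentials}]
We have $|\ell|\le2\log\kappa$ and $u(x)=Q_m\ell(x,\cdot)$, which gives the uniform bounds. By exchangeability, $\E\|\ell\|^2_{n\times m}=\E\,\ell(X_1,Y_1)^2$. Define $\ell'$ like $\ell$, with $X_1,Y_1$ replaced in the samples by independent copies. Proposition~\ref{prop:regular} and \eqref{eq:lipschitz} give $\|\ell-\ell'\|_\infty\le K/N$. Since $\ell'$ is independent of $(X_1,Y_1)$, Theorem~\ref{thm:expansion} with $r=1$ and $p=2$ gives $\E\,\ell'(X_1,Y_1)^2\le K/N$.
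\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
By \eqref{eq:clt}, the finite-dimensional distributions converge to those of a Gaussian process whose standard deviation semimetric is equivalent to $\varrho$. The first statement is then \citet[Theorems~1.5.4 and 1.5.7, Example~1.5.10]{vdVW}. By \eqref{eq:lipschitz} and $|T_t|\le L$, adding one observation changes $Z_{n,m}$ by at most $K/\sqrt N$, uniformly in $t$. So even sample sizes suffice.

Let $M$ be the supremum of $|Z_{n,m}(s)-Z_{n,m}(t)|$ over $\varrho(s,t)<\delta$. By \eqref{eq:lipschitz}, changing one $X_i$ changes $M$ by at most $K\sqrt N/n$, and changing one $Y_j$ changes it by at most $K\sqrt N/m$. The squares of these bounds sum to $K^2$. By the bounded differences inequality, $M$ has sub-Gaussian tails around its median, uniformly in $n$, $m$ and $\delta$. Under equicontinuity the median is at most one for small $\delta$ and large $n,m$. Then $\E M^4\le K$, and convergence in probability implies convergence in $L^2$.
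\end{proof}

\section{Omitted proofs of Section~\ref{sec:applications}}\label{app:applications}

\begin{proof}[Proof of Corollary~\ref{cor:divergence}]
The functionals $(P,Q)\mapsto S(P,P)$ and $(P,Q)\mapsto S(Q,Q)$ are $2L$-regular, so $D$ is regular. At $(P,P)$ the potentials $f,g$ agree up to a constant, so $D$ and its influence function vanish. By Theorem~\ref{thm:expansion} with $r=3$ it suffices to consider $D^{(2)}_{n,m}$.

Let $(p_k)$ be orthonormal eigenfunctions belonging to $(\zeta_k)$, and let $\alpha=P_n-P$ and $\beta=Q_m-P$. Formula \eqref{eq:hessian} also holds for the directions $(\alpha,\alpha)$ and $(\beta,\beta)$. The block computation from the proof of Theorem~\ref{thm:cost} gives
\begin{align*}
2D^{(2)}_{n,m}&=2\mathsf q(\alpha,\beta)-\mathsf q(\alpha,\alpha)-\mathsf q(\beta,\beta)\\
&=\iint(\xi-1)\,d(P_n-Q_m)\,d(P_n-Q_m)+\sum_k\frac{\zeta_k^3}{1-\zeta_k^2}\big((P_n-Q_m)p_k\big)^2 .
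\end{align*}
Write $P_n-Q_m=\sum_iw_i\delta_{U_i}$, where the $U_i$ are the pooled observations and $w_i\in\{1/n,-1/m\}$. Then $N\sum_iw_i^2=1$. By the law of large numbers, $N$ times the diagonal part of the double integral converges to $\int\xi(x,x)\,dP(x)-1$.

For a symmetric $\chi\in L_0^2(P)\otimes L^2_0(P)$, the sum $N\sum_{i\ne j}w_iw_j\chi(U_i,U_j)$ has second moment at most $2\|\chi\|^2$. For $\chi=p_k\otimes p_k$ it equals $N((P_n-Q_m)p_k)^2-1+o_p(1)$. The variables $\sqrt N(P_n-Q_m)p_k$ have variance one and converge jointly to $(G_k)$. Truncating the spectral expansion as in the proof of Theorem~\ref{thm:cost}, we obtain the limit
\[
\int\xi(x,x)\,dP(x)-1+\sum_k\zeta_k(G_k^2-1)+\sum_k\frac{\zeta_k^3}{1-\zeta_k^2}G_k^2 ,
\]
which equals the stated expression.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:donsker}]
The class $\xi\cF$ is $P\otimes Q$-Donsker, so its empirical process is asymptotically equicontinuous in mean \citep[Example~2.10.10 and Lemma~2.3.11]{vdVW}. Let $l=\min(n,m)\ge N$. The measure $P_n\otimes Q_m$ is the average, over all matchings of size $l$ between the two samples, of the empirical measures of the matched pairs. Each of these is the empirical measure of $l$ independent points with law $P\otimes Q$. By Jensen's inequality, $W_{n,m}$ inherits equicontinuity in mean, and hence converges. Theorem~\ref{thm:planprocess} gives the first claim.

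The sets $\{c\le t\}$ are nested, so they form a VC class. By right continuity, rational values of $t$ determine the process.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The class $\cF$ is totally bounded in the uniform norm, so a countable dense subclass determines the process. All sections $\eta(\cdot,y)$ and $\eta(x,\cdot)$ lie in a fixed ball $\mathcal H$ of $C^s([0,1]^d)$. For $s>d/2$ this ball is Donsker for every law \citep[Corollary~2.7.2]{vdVW}. Write
\[
W_{n,m}(\eta)=\sqrt N\int(P_n-P)\big[(\eta\xi)(\cdot,y)\big]\,dQ_m(y)+\sqrt N\int(Q_m-Q)\big[(\eta\xi)(x,\cdot)\big]\,dP(x).
\]
In the first term, take the supremum of the increments over $\|\eta-\eta'\|_\infty<\delta$ inside the outer integral, and condition on the $Y_j$. Symmetrize, and remove the multipliers $\xi(X_i,y)\in[0,\kappa]$ by contraction \citep[Theorem~4.4]{LT}. The expected supremum is then at most
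\[
2\kappa\,\E\sup\Big\{\Big|\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_i(h-h')(X_i)\Big|:\ h,h'\in\mathcal H,\ \|h-h'\|_\infty<\delta\Big\}.
\]
Since $\mathcal H$ is Donsker, this tends to zero as $n\to\infty$ and then $\delta\to0$. The second term is treated in the same way. Thus $W_{n,m}$ converges, and Theorem~\ref{thm:planprocess} applies.

For the converse, functions of $x$ alone show that $\{\eta_1:\eta\in\cF\}$ contains a ball of $C^s([0,1]^d)$. For $s\le d/2$ such a ball is not Donsker for the uniform distribution \citep{Dudley}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:maps}]
The functions $\xi(x,\cdot)$ and $\varphi_{\eta,x}$ are obtained by applying fixed Lipschitz maps to $c(x,\cdot)$, to the fixed bounded functions $g$ and $\eta$, and to the bounded constants $f(x)$ and $\eta_1(x)$. Both classes are therefore $Q$-Donsker \citep[Theorem~2.10.6]{vdVW}. In particular \eqref{eq:weightedGC} holds, and Theorem~\ref{thm:condprocess} applies.
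\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resampling}]
Unconditionally, $\sqrt2\,Z^*$ is the difference of two independent copies of $Z_{n,m}$. By Lemma~\ref{lem:criterion} it is $\varrho$-equicontinuous in mean, and $(\cT,\varrho)$ is totally bounded. By Markov's inequality it therefore suffices to prove conditional convergence on finite subsets of $\cT$.

Fix $t$ and let $(a,b)=\dot T_{t,\mu}$. Theorem~\ref{thm:expansion}, applied unconditionally to each half, shows that $Z^*(t)$ equals $\sqrt{N/2}$ times the right side of \eqref{eq:halves}, up to an error that tends to zero in $L^2$. Given the data, this is a Rademacher sum with coefficients of order $N^{-1/2}$. By the law of large numbers, the conditional covariances of these sums converge to the covariances of $t\mapsto\G(\dot T_{t,\mu})$. Lindeberg's theorem completes the proof.
\end{proof}

\end{document}
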